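# A Short Proof of the Hierarchical Smoothing Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical randomized smoothing protects a classifier by selecting rows of its input at random and noising only those rows. Its main theorem, due to Scholten et al. (2023), gives the exact worst-case label probability in terms of the noise on the perturbed rows. The existing proof partitions the sample space into four regions, eliminates three of them, applies the Neyman-Pearson Lemma to the fourth, and then marginalizes the clean rows. We replace this argument with one chain of inequalities and one explicit classifier. The chain adds the classifier's two error probabilities with a suitable weight, drops a nonnegative term, and takes a pointwise minimum. It needs no auxiliary lemma, not even that of Neyman and Pearson. We obtain the full theorem, including tightness, for continuous and discrete data.

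## 1 Introduction

A randomized smoothing certificate solves an optimization problem. Given how often a classifier predicts a label on noisy copies of the clean input, it asks how rarely the classifier can predict that label on noisy copies of a perturbed input.

Scholten et al. (2023) solve this problem for a two-level distribution, which first selects rows and then adds noise to them. Their answer is a rescaled certificate for the noise alone. Their derivation, however, tracks how the worst-case classifier spends its probability budget across several regions, and it compares densities that contain Dirac factors. This leads to the question: *Can the certificate be proved without solving a constrained problem on the extended sample space?*

We show that it can. Consider a weighted sum of two errors: missing the label around the clean input, and predicting it around the perturbed input. Every sample contributes a nonnegative amount to this sum, so we may discard all samples in which a perturbed row was left unselected. What remains is minimized point by point.

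Our contributions are as follows:

- We give a short, self-contained proof of Theorem 1 of Scholten et al. (2023), covering both the bound and its attainment (Section 5.1).
- We recover their upper bound and their Gaussian, discrete and ablation certificates. The main proof uses none of these.
- We observe that for continuous noise the worst-case classifier does not need to be told which rows were selected.

## 2 Related work

**Certificates via the Neyman-Pearson Lemma.** Cohen et al. (2019) and Lee et al. (2019) derive tight continuous and discrete certificates from likelihood ratio tests (Neyman and Pearson, 1933). Levine and Feizi (2020) base their ablation certificate on the event that every perturbed entity is masked. Jia et al. (2021) and Liu et al. (2021) analyze subsampling through a partition into three regions. The closest work is Scholten et al. (2023), and we know of no other published proof of their theorem. The statement, the event on which we condition, and the shape of the worst-case classifier all come from their paper.

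**Weighted errors and duality.** A likelihood ratio test minimizes a weighted sum of the two testing errors. This is the classical Bayes-risk argument behind the Neyman-Pearson Lemma (see Lehmann and Romano, 2005). It appears in randomized smoothing as Lagrangian duality (Dvijotham et al., 2020; Zhang et al., 2020) and in terms of privacy profiles (Saxena et al., 2026). We borrow this idea. Our contribution is to restrict the weighted sum to a single event *before* minimizing it, which removes the remaining steps of the existing proof.

**Mixtures in differential privacy.** Smoothing certificates can be expressed through trade-off functions (Lyu et al., 2024). Dong et al. (2022, Equation 12) show that composition with a $(0,\Delta)$-private mechanism turns a trade-off function $T(\alpha)$ into $(1-\Delta)T(\alpha/(1-\Delta))$ for $\alpha\le 1-\Delta$. This is the same rescaling as in hierarchical smoothing, and Proposition 1 below is that identity in our setting. Conditioning on randomness shared by two mixtures is also standard in this literature (Balle et al., 2018; Wang et al., 2023). Our proofs do not invoke any of these results.

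## 3 Preliminaries and background

Inputs are matrices $\mathbf X\in\mathcal X^{N\times D}$ with rows $\mathbf x_1,\dots,\mathbf x_N$, where $\mathcal X$ is continuous or discrete. Classifiers are measurable maps into a label set $\mathcal Y$ with at least two elements. We fix a label $y$, a clean input $\mathbf X$ and a perturbed input $\tilde{\mathbf X}\ne\mathbf X$. The set of perturbed rows is
$$\mathcal C\triangleq\{i:\mathbf x_i\ne\tilde{\mathbf x}_i\},$$
and a subscript $\mathcal C$ restricts a matrix to these rows.

**The certification problem.** Let $P$ and $\tilde P$ be the smoothing distributions around $\mathbf X$ and $\tilde{\mathbf X}$. Let $q\triangleq p_{\mathbf X,y}$ be the probability that the base classifier predicts $y$ under $P$. The best guarantee that depends only on $q$ is
$$
\underline{p_{\tilde{\mathbf X},y}}\;\triangleq\;\min_h\ \tilde P[h=y]\quad\text{s.t.}\quad P[h=y]=q, \tag{1}
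$$
where $h$ ranges over all classifiers. If this value exceeds $1/2$, the majority vote at $\tilde{\mathbf X}$ is $y$.

## 4 The two-level smoothing distribution

We recall the distribution of Scholten et al. (2023). Fix a selection probability $p\in(0,1]$. For each possible row $\mathbf x$, fix a noise density $\mu_{\mathbf x}$ with respect to a common $\sigma$-finite measure, such as Lebesgue or counting measure. The rows of $\mathbf X$ are processed independently in two steps.

The **upper level** draws an indicator $\tau_i\sim\mathrm{Ber}(p)$. The **lower level** draws $\mathbf w_i\sim\mu_{\mathbf x_i}$ if $\tau_i=1$, and sets $\mathbf w_i=\mathbf x_i$ otherwise. The classifier receives the extended matrix $\mathbf Z=\mathbf W|\boldsymbol\tau$, whose rows are $\mathbf z_i=\mathbf w_i|\tau_i$.

From now on $P$ is the law of $\mathbf Z$, and $\tilde P$ is the law obtained by starting from $\tilde{\mathbf X}$. We write
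$$
\mu(w)\triangleq\prod_{i\in\mathcal C}\mu_{\mathbf x_i}(w_i),\qquad
\tilde\mu(w)\triangleq\prod_{i\in\mathcal C}\mu_{\tilde{\mathbf x}_i}(w_i),\qquad
\Delta\triangleq 1-p^{|\mathcal C|},
$$
where $w\in\mathcal X^{|\mathcal C|\times D}$. For a set $A$ we abbreviate $\mu(A)\triangleq\int_A\mu$ and $\tilde\mu(A)\triangleq\int_A\tilde\mu$.

## 5 Robustness certificates from weighted errors

### 5.1 Point-wise certificates

**Theorem 1** (Scholten et al., 2023, Theorem 1). *Let $\kappa\in[0,\infty)$ be such that the set $S\triangleq\{w:\tilde\mu(w)\le\kappa\,\mu(w)\}$ satisfies $\mu(S)=\frac{q-\Delta}{1-\Delta}$. Then*
$$\underline{p_{\tilde{\mathbf X},y}}=(1-\Delta)\,\tilde\mu(S).$$

*Proof.* Let $E$ be the event that $\tau_i=1$ for all $i\in\mathcal C$. It has probability $1-\Delta$ under both $P$ and $\tilde P$, and given $E$, the block $\mathbf W_{\mathcal C}$ has density $\mu$ and $\tilde\mu$, respectively. Let $U$ consist of the rows of $\mathbf Z$ outside $\mathcal C$. These are independent of the rows in $\mathcal C$ and have the same law under $P$ and $\tilde P$.

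*Bound.* Let $h$ satisfy $P[h=y]=q$. Given $E$ and $U$, let $A_U$ be the set of values of $\mathbf W_{\mathcal C}$ for which $h$ predicts $y$. Then
$$
\begin{aligned}
\tilde P[h=y]+\kappa\,P[h\ne y]
&\;\ge\;(1-\Delta)\;\mathbb E_U\big[\tilde\mu(A_U)+\kappa\,\mu(A_U^c)\big]\\
&\;\ge\;(1-\Delta)\,\big(\tilde\mu(S)+\kappa\,\mu(S^c)\big)\\
&\;=\;(1-\Delta)\,\tilde\mu(S)+\kappa\,(1-q).
\end{aligned} \tag{2}
$$
The first line discards all outcomes outside $E$. The second holds because each point $w$ contributes either $\tilde\mu(w)$ or $\kappa\mu(w)$, and $S$ always picks the smaller one. The third is the assumption on $\mu(S)$. Since $P[h\ne y]=1-q$, the terms with $\kappa$ cancel and leave $\tilde P[h=y]\ge(1-\Delta)\tilde\mu(S)$.

*Attainment.* Let $F$ be the event that $\mathbf z_i=\mathbf x_i|0$ for some $i\in\mathcal C$. It is disjoint from $E$. Unselected rows are copied from the input, so $P[F]=\Delta$ and $\tilde P[F]=0$. Let $h^*$ predict $y$ exactly on $F\cup(E\cap\{\mathbf W_{\mathcal C}\in S\})$. Then
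$$
P[h^*=y]=\Delta+(1-\Delta)\mu(S)=q,\qquad \tilde P[h^*=y]=(1-\Delta)\tilde\mu(S).\qquad\square
$$

**Implications.** The proof works unchanged if we remove from $S$ the points where $\tilde\mu=\kappa\mu$. This gives the upper bound needed for multi-class certificates (Scholten et al., 2023, Theorem 2). Suppose that $S'\triangleq\{\tilde\mu\ge\kappa\mu\}$ satisfies $\mu(S')=q/(1-\Delta)$. Apply the proof to the event $\{h\ne y\}$, which has probability $1-q$, with the complement of $S'$ in place of $S$. The minimum of $\tilde P[h\ne y]$ is then $(1-\Delta)(1-\tilde\mu(S'))$. Hence the maximum of $\tilde P[h=y]$ is
$$\overline{p_{\tilde{\mathbf X},y}}=\Delta+(1-\Delta)\,\tilde\mu(S').$$

**Special cases.** For $p=1$ nothing is discarded, and (2) proves the ordinary Neyman-Pearson bound. For $p=0$, which we excluded to avoid dividing by zero, $P$ and $\tilde P$ are distinct point masses and the value of (1) is $0$.

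### 5.2 Certificates without a threshold

Like the original statement, Theorem 1 presupposes a suitable threshold $\kappa$. None exists if $q<\Delta$, and none need exist if the likelihood ratio has atoms. The usual remedy for atoms is to admit randomized classifiers. For $t\in[0,1]$, define the certificate of the lower level as
$$
L(t)\triangleq\inf\Big\{\int s\,\tilde\mu\;:\;0\le s\le1,\ \int s\,\mu=t\Big\},
$$
where $s$ ranges over measurable functions. The same events $E$ and $F$ then handle every value of $q$.

**Proposition 1.** *Over randomized classifiers, the optimal value of (1) is $0$ if $q\le\Delta$, and $(1-\Delta)\,L\big(\frac{q-\Delta}{1-\Delta}\big)$ if $q>\Delta$.*

Proof in Appendix A.

## 6 Instantiating the certificate

We now recover the three certificates that Scholten et al. (2023) derive for specific noise distributions.

### 6.1 Gaussian noise

Let $\mathcal X=\mathbb R$, $1\le r\le N$ and $\epsilon>0$. Let $\mathcal B$ contain all $\tilde{\mathbf X}\neq\mathbf X$ that differ from $\mathbf X$ in at most $r$ rows and by at most $\epsilon$ in Frobenius norm. We write $\Phi$ for the standard normal distribution function.

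**Corollary 1.** *Let $\mu_{\mathbf x}=\mathcal N(\mathbf x,\sigma^2\mathbf I)$ and $1-p^r<q<1$. Then*
$$
\min_{\tilde{\mathbf X}\in\mathcal B}\underline{p_{\tilde{\mathbf X},y}}
=p^r\,\Phi\Big(\Phi^{-1}\Big(1-\frac{1-q}{p^r}\Big)-\frac\epsilon\sigma\Big).
$$

Proof in Appendix B.

### 6.2 Discrete noise and ablation

**Corollary 2.** *Let $\mathcal H_1,\dots,\mathcal H_I$ partition $\mathcal X^{|\mathcal C|\times D}$ into sets of constant likelihood ratio, and put $\nu_j\triangleq\mu(\mathcal H_j)$ and $\tilde\nu_j\triangleq\tilde\mu(\mathcal H_j)$. For $q>\Delta$, the optimal value of (1) over randomized classifiers is*
$$
(1-\Delta)\min_{\mathbf b\in[0,1]^I}\mathbf b^T\tilde{\boldsymbol\nu}
\quad\text{s.t.}\quad \mathbf b^T\boldsymbol\nu=\frac{q-\Delta}{1-\Delta}.
$$

Proof in Appendix B. For ablation, add a masking token to the row space and let every $\mu_{\mathbf x}$ be the point mass at that token. Then $\mu=\tilde\mu$ and $L(t)=t$, so Proposition 1 gives the value $\max\{q-\Delta,0\}$.

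## 7 Discussion

**Comparison with the original proof.** The table lists the steps of Scholten et al. (2023, Appendix C) and what takes their place.

| Original step | In Section 5.1 |
|---|---|
| Define reachable sets and prove that four regions partition the space (their Proposition 1) | Not needed |
| Compute the probabilities of all regions (their Proposition 2) | The bound uses only $E$, and attainment adds $F$ |
| Argue that an optimal classifier spends its budget first on the region that only $P$ reaches | Drop a nonnegative term |
| Rescale the problem and apply the Neyman-Pearson Lemma to the conditional distributions | Pick the smaller of two numbers |
| Cancel Dirac and noise factors in the likelihood ratio, then integrate out the clean rows | Average over $U$, without forming a density for it |

**Comparison with general frameworks.** A proof can also be assembled from the tools in Section 2. Through trade-off functions, one first shows that testing $P$ against $\tilde P$ is equivalent to a product of two testing problems. One then needs the identity of Dong et al. (2022), and finally the Neyman-Pearson Lemma to evaluate the result. Through duality (Zhang et al., 2020; Saxena et al., 2026), one needs the dual bound, an evaluation of the hockey-stick divergence between $P$ and $\tilde P$, and an argument that no duality gap remains. In Section 5.1, the three lines of (2) and the classifier $h^*$ do all of this work.

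**The indicator column.** Scholten et al. (2023) note that their certificate may be loose for classifiers that ignore $\boldsymbol\tau$. For atomless noise, such as Gaussian noise, Theorem 1 loses nothing in this way. Under both $P$ and $\tilde P$, we almost surely have $\tau_i=\mathbb 1[\mathbf w_i\notin\{\mathbf x_i,\tilde{\mathbf x}_i\}]$ for all $i\in\mathcal C$. Substituting this into $h^*$ gives a classifier that attains the bound and depends on $\mathbf W$ alone.

**Limitations and future work.** We simplify the derivation of an existing certificate and do not enlarge any certified radius. The argument of the previous paragraph fails for discrete noise, where a selected row can remain unchanged. We do not determine the optimal certificate for classifiers that ignore $\boldsymbol\tau$ in that setting.

## 8 Conclusion

The hierarchical smoothing certificate follows from restricting a weighted sum of errors to the event that all perturbed rows are selected, and then minimizing it point by point. An explicit classifier shows that the resulting bound is exact. The argument is the same for continuous and discrete data and uses only the definition of the smoothing distribution.

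## A Certificates without a threshold (Proofs of Section 5.2)

*Proof of Proposition 1.* We describe a randomized classifier by the probability $a(\mathbf Z)\in[0,1]$ with which it predicts $y$. We keep $E$, $F$ and $U$ from the proof of Theorem 1.

If $q\le\Delta$, choose $c\in[0,1]$ with $c\Delta=q$. Then $a=c\,\mathbb 1_F$ is feasible and has value $0$.

Now let $q>\Delta$ and $t\triangleq\frac{q-\Delta}{1-\Delta}\in(0,1]$. Take any $a$ with $\mathbb E_P[a]=q$. On $E$, the function $a$ depends only on $\mathbf W_{\mathcal C}$ and $U$. Let $s(w)$ be its average over $U$ at $\mathbf W_{\mathcal C}=w$. Since $0\le a\le1$ outside $E$,
$$
q\le\Delta+(1-\Delta)\int s\,\mu,
\qquad
\mathbb E_{\tilde P}[a]\ge(1-\Delta)\int s\,\tilde\mu .
$$
The first inequality gives $m\triangleq\int s\,\mu\ge t$. The function $(t/m)\,s$ is therefore feasible for $L(t)$ and is at most $s$, so $\int s\,\tilde\mu\ge L(t)$. The second inequality now gives $\mathbb E_{\tilde P}[a]\ge(1-\Delta)L(t)$.

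Conversely, let $s$ be feasible for $L(t)$ and put $a=\mathbb 1_F+\mathbb 1_E\,s(\mathbf W_{\mathcal C})$. Then $\mathbb E_P[a]=q$ and $\mathbb E_{\tilde P}[a]=(1-\Delta)\int s\,\tilde\mu$. Taking the infimum over $s$ completes the proof. $\square$

## B Gaussian and discrete noise (Proofs of Section 6)

*Proof of Corollary 1.* Fix $\tilde{\mathbf X}\in\mathcal B$ and let $\boldsymbol\delta\triangleq\tilde{\mathbf X}_{\mathcal C}-\mathbf X_{\mathcal C}$. With the Frobenius inner product,
$$
\log\frac{\tilde\mu(w)}{\mu(w)}=\frac{\langle w-\mathbf X_{\mathcal C},\boldsymbol\delta\rangle-\|\boldsymbol\delta\|^2/2}{\sigma^2}.
$$
As $\kappa$ ranges over $(0,\infty)$, the set $S$ therefore ranges over the half-spaces $\{w:\langle w-\mathbf X_{\mathcal C},\boldsymbol\delta\rangle\le c\,\sigma\|\boldsymbol\delta\|\}$ with $c\in\mathbb R$. These satisfy $\mu(S)=\Phi(c)$ and $\tilde\mu(S)=\Phi(c-\|\boldsymbol\delta\|/\sigma)$. Since $\Delta\le1-p^r<q<1$, a suitable threshold exists, and Theorem 1 gives
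$$
\underline{p_{\tilde{\mathbf X},y}}
=p^{|\mathcal C|}\,\Phi\Big(\Phi^{-1}\Big(1-\frac{1-q}{p^{|\mathcal C|}}\Big)-\frac{\|\boldsymbol\delta\|}{\sigma}\Big).
$$
This expression is nonincreasing in both $|\mathcal C|$ and $\|\boldsymbol\delta\|$, and $\mathcal B$ contains a matrix with $|\mathcal C|=r$ and $\|\boldsymbol\delta\|=\epsilon$. $\square$

*Proof of Corollary 2.* On each $\mathcal H_j$, both $\mu$ and $\tilde\mu$ are constant multiples of $\mu+\tilde\mu$. Given $s$, replace it on $\mathcal H_j$ by its $(\mu+\tilde\mu)$-weighted average $b_j\in[0,1]$, taking $b_j=0$ if $\mathcal H_j$ has no mass. This changes neither $\int s\,\mu$ nor $\int s\,\tilde\mu$. Conversely, every $\mathbf b\in[0,1]^I$ defines such a piecewise constant function. Hence
$$L(t)=\min\{\mathbf b^T\tilde{\boldsymbol\nu}:\mathbf b\in[0,1]^I,\ \mathbf b^T\boldsymbol\nu=t\},$$
and Proposition 1 gives the claim. $\square$
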